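# Consensus from Drifting Semi-Cyclic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Eichner et al. (2019) showed that when the data distribution varies over a daily cycle, no first-order method can guarantee a single convex model with error below order $1/K$ after $K$ cycles. We show that this barrier disappears if each client's chance of being sampled stays within constant factors of its daily average. These chances may be unknown, may change at every step, and need not repeat from one day to the next. A single model then attains the i.i.d. rate $O(1/\sqrt T)$ from $T$ samples in $O(\log T)$ cycles, without smoothness, strong convexity or client identities. This number of cycles is optimal. In contrast, deterministic methods that see only the exact values and gradients of the current average loss still need polynomially many cycles.

## 1 Introduction

Stochastic gradient methods rely on each sample being a fair draw from the population. Federated Learning violates this premise. The mix of available devices changes through the day, and only the day as a whole is representative.

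Eichner et al. (2019) modeled this by a cycle of blocks, each with its own distribution. They proved that a single *consensus* model trained for $K$ cycles has worst-case excess error $\Omega(1/K)$, however many samples each cycle contains. Reaching the i.i.d. rate $1/\sqrt T$ therefore takes order $\sqrt T$ days. Their remedy was *pluralism*: keep one model per block, and choose among them at test time using the block index.

Two features of this picture are idealized. The hard instance has blocks with disjoint supports, whereas a client who is usually available at night is sometimes available at noon. The remedy uses blocks that recur, whereas availability drifts with weekends, holidays and travel. What is possible when both idealizations are dropped?

We let the sampling distribution change arbitrarily, subject to two conditions. Each day is representative on average, and each client's sampling probability always lies between $\alpha$ and $\beta$ times its average. Clients are anonymous and may never return.

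Our main result, in Section 5, is that pluralism is then unnecessary. For 1-Lipschitz convex losses and comparators of norm at most $B$, a single model achieves excess error

$$
B(1-\alpha)^{\lfloor K/4\rfloor}+O\!\left(\frac{B\,\beta^{1/4}}{\sqrt{\alpha^3T}}\right)
$$

in any dimension. In Section 3 we show that the number of cycles this requires is optimal, including its dependence on $\alpha$. We also show that overlap alone does not explain the result: under drift, exact average gradients still give only polynomial convergence. Section 4 introduces the idea that gets around this obstacle, which is to use a pluralistic SGD run to build a lower bound on the objective.

## 2 Setup

We minimize $F(w)=\mathbb E_{z\sim\mathcal D}f(w,z)$, where $f(\cdot,z)$ is convex and 1-Lipschitz on a Euclidean space. One can think of $z$ as a client and of $f(\cdot,z)$ as its whole local objective. We write $\nabla f$ for a fixed measurable choice of subgradient. Let $W=\{w:\|w\|\le B\}$, let $\Pi$ be the projection onto $W$, and let $F_\star=\min_W F$.

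Training lasts $K$ cycles of $N$ steps, so $T=KN$. The samples $z_t\sim\mathcal D_t$ are independent. The distributions $\mathcal D_t$ are unknown but fixed in advance, and their densities $\rho_t=d\mathcal D_t/d\mathcal D$ satisfy

$$
\frac1N\sum_{t\in\text{cycle }k}\rho_t=1\quad\text{for every }k,\qquad\qquad 0<\alpha\le\rho_t\le\beta. \tag{1}
$$

We call the second condition *overlap*, and write $F_t(w)=\mathbb E_{z\sim\mathcal D_t}f(w,z)$. The first condition already implies $\rho_t\le N$. It implies $\rho_t\le m$ if each cycle consists of $m$ equally long blocks of identically distributed samples.

At step $t$, a method may query $f(w,z_t)$ and $\nabla f(w,z_t)$ at up to $Q$ points of its choice. It may remember the replies, but it does not see $z_t$ and cannot query that sample later. It knows $B,N,K,\alpha$ and $\beta$.

Allowing $Q>1$ does not by itself evade the $\Omega(B/K)$ bound of Eichner et al. (2019, Theorem 1). Each block of their instance is a single function, and their block length is arbitrary.

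## 3 Lower Bounds for Overlapping Data

If the values $\rho_t(z_t)$ were observed, rejection sampling would produce about $\alpha T$ i.i.d. samples, and one cycle would suffice. We first show that without them, logarithmically many cycles are needed even when there is no drift.

Both constructions in this section use chains of hidden directions, following Arjevani & Shamir (2015) and Woodworth & Srebro (2016). Under overlap, a link of the chain can no longer be left out of a block. It has to be cancelled by other samples instead.

**Theorem 1.** *Let $0<\alpha<1$ and let $N$ be even. For every randomized method there is a problem satisfying (1) with $\beta=2$, with the same two blocks in every cycle, such that*

$$
\mathbb E F(\hat w)-F_\star\ \ge\ \Omega\!\left(\frac{B\,(1-\alpha)^{8K+10}}{K^3\sqrt{\log(2QT)}}\right).
$$

*The implied constant is universal.*

*Proof.* By the rescaling $f\mapsto Bf(\cdot/B,z)$, we may take $B=1$. Set

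$$
L=2K+2,\quad b=L^{-1/2},\quad q=\frac{1-\alpha}{1+\alpha},\quad \lambda=(1-\alpha)q^L,\quad a=\frac{\lambda b}{12L}.
$$

Also set $H=QT+1$ and $d=\lceil 18a^{-2}\ln(8H)\rceil$.

*The instance.* Draw a uniformly random orthonormal family $(e_{k,i})_{k\le L,\,i\le d}$ in $\mathbb R^\nu$, and independent uniform signs $s_{k,i}$. Define

$$
y_{k,i}=\sqrt d\,\langle e_{k,i},w\rangle,\qquad x_k=\frac1d\sum_i s_{k,i}y_{k,i},\qquad x_0=b,\qquad r=a(1+\|w\|).
$$

A sample is $z=(k,i,\xi)$ with $\xi=\pm1$. Its loss is the convex 1-Lipschitz function

$$
f(w,z)=\frac{q^k}{2\sqrt d}\max\{r,\ x_{k-1}-\xi y_{k,i}\}.
$$

The oracle returns the subgradient of least norm.

Under $\mathcal D$, the pair $(k,i)$ is uniform and $\xi=s_{k,i}$ with probability $1/(1+\alpha)$. We call such samples *true*, and the others *decoys*. Number the half-cycles $h=1,\dots,2K$. In half-cycle $h$, the density is

- $1$ on decoys;
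- $2-\alpha$ on true samples with $k\equiv h \pmod 2$;
- $\alpha$ on the remaining true samples.

Since $L$ is even, these are probability densities, and they satisfy (1). Given $(k,i)$ with $k\not\equiv h$, the sign $\xi$ is uniform.

*What the method can learn.* Call a point *quiet* in half-cycle $h$ if $|x_{h+1}|\le r/3$ and $|y_{k,i}|\le r/3$ for all $k\ge h+2$ and all $i$. Near a quiet point, every loss with $k\ge h+2$ equals $q^kr/(2\sqrt d)$.

Consider a truncated oracle that, in half-cycle $h$, replaces these losses by $q^kr/(2\sqrt d)$ everywhere. Treat the output as one more query in half-cycle $2K$. If all queries of the truncated run are quiet, that run coincides with the real one.

The law of the truncated losses presented through half-cycle $h$ is determined by $(e_{k,\cdot})_{k\le h+1}$ and $(s_{k,\cdot})_{k\le h}$. In particular, it does not involve $s_{h+1,\cdot}$, because $\xi$ is uniform on link $h+1$. Given these variables, a query $w$ in half-cycle $h$ is independent of the remaining signs and directions. The inequalities of Hoeffding and Chebyshev give

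$$
\Pr(|x_{h+1}|>r/3)\le 2e^{-a^2d/18}\le\frac1{4H},\qquad
\Pr(|y_{k,i}|>r/3)\le\frac{9d}{a^2(\nu-Ld)}\quad(k\ge h+2).
$$

For large $\nu$, all queries and the output are therefore quiet with probability at least $1/2$.

*Quiet outputs are suboptimal.* Let $\Phi=2\sqrt d\,L(1+\alpha)F$, so that

$$
\Phi=\sum_{k=1}^L\frac{q^k}{d}\sum_i\Big(\max\{r,x_{k-1}-s_{k,i}y_{k,i}\}+\alpha\max\{r,x_{k-1}+s_{k,i}y_{k,i}\}\Big).
$$

Put $\Phi_0=2\alpha b\sum_kq^k=(1-\alpha)b-\lambda b$. The unit vector with $y_{k,i}=bs_{k,i}$ has

$$
\Phi\le\Phi_0+2aL=\Phi_0+\lambda b/6.
$$

Next, $\max\{r,u\}\ge\tau u$ for all $\tau\in[0,1]$. For $\theta\in\{0,\lambda\}$ and any $w$, telescoping with $(1+\alpha)q=1-\alpha$ gives

$$
\Phi\ge\sum_k\Big[(q^k-\theta)(x_{k-1}-x_k)+\alpha q^k(x_{k-1}+x_k)\Big]=\Phi_0+(\lambda-\theta)(b-x_L).
$$

Taking $\theta=\lambda$ shows that $\Phi\ge\Phi_0$ everywhere. A quiet output with $r<b$ has $x_L\le b/3$, so taking $\theta=0$ gives $\Phi\ge\Phi_0+2\lambda b/3$. An output with $r\ge b$ has $\Phi\ge(1+\alpha)b\sum_kq^k\ge\Phi_0+\lambda b$.

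Hence $\mathbb E\Phi(\hat w)\ge\Phi_0+\lambda b/3$. On average over the random instance,

$$
\mathbb E[F(\hat w)-F_\star]\ge\frac{\lambda b}{24L\sqrt d}=\Omega\!\left(\frac{\lambda^2}{L^3\sqrt{\ln (8H)}}\right).
$$

Some instance attains this bound. Finally, $q\ge(1-\alpha)^2$ gives $\lambda^2\ge(1-\alpha)^{8K+10}$. ∎

For fixed $\alpha$ and $Q\le\mathrm{poly}(T)$, error $O(B/\sqrt T)$ thus requires

$$
K\ \ge\ \Big(\frac1{16}-o(1)\Big)\frac{\ln T}{\ln\frac1{1-\alpha}}\qquad\text{as }T\to\infty. \tag{2}
$$

One might hope to match (2) by averaging gradients over many clients, as federated systems usually do. Call a method *aggregated* if it receives the exact values $F_t(w)$ and $\nabla F_t(w)$ in place of per-sample replies. Once the blocks change from day to day, a polynomial barrier returns.

**Theorem 2.** *Let $N$ be even and let $Q$ be arbitrary. For every deterministic aggregated method there is a problem with differentiable losses, two blocks per cycle, $\alpha=1/10$ and $\beta=2$, such that*

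$$
F(\hat w)-F_\star\ \ge\ \Omega(B/K^{3/2}).
$$

*Proof.* Take $B=1$, $L=2K+1$, $b=L^{-1/2}$ and $\theta=1/100$. The orthonormal vectors $e_1,\dots,e_L$ will be chosen during the run. Let $x_j=\langle e_j,w\rangle$, with $x_0=b$ and $x_{L+1}=0$. Let $p_j=x_j-x_{j+1}$ for $0\le j\le L$.

*The instance.* A sample is $(j,\xi)$, with $0\le j\le L$ and $\xi\in\{\pm1\}^{L+1}$. Its loss is

$$
f(w,(j,\xi))=\tfrac12\theta^j\phi(S_j),\qquad S_j=\sum_{l=0}^j\xi_l\theta^{-l}p_l,\qquad \phi(u)=\sqrt{u^2+(b/8)^2}.
$$

This loss is convex, with Lipschitz constant at most $\sqrt2/(2(1-\theta))<1$.

We specify distributions by weights $\omega(j,\xi)$, relative to counting measure on $j$ and the uniform law on $\xi$. The normalizer is always $Z=L+\frac12$. The weights of $\mathcal D$ are $a_j=1$ for $j<L$ and $a_L=\frac12$.

Let $A_l=\sum_{j\ge l}a_j\theta^{j-l}$. For odd $k<2K$, define

$$
c_k=\tfrac18,\qquad c_{k+1}=\tfrac14,\qquad \delta_{k+1}=A_{k+1}-c_{k+1},\qquad \delta_k=A_k-c_k+\theta\delta_{k+1}.
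$$

For $1\le i\le 2K$, define a perturbation of total mass zero:

$$
\gamma_i(j,\xi)=\delta_i\big(\mathbf 1[j=0]-\mathbf 1[j=i]\big)+c_i\,\xi_i\xi_j\,\mathbf 1[j>i].
$$

For odd $k$, half-cycle $k$ uses the weights $a+\gamma_k-\gamma_{k+1}$, and half-cycle $k+1$ uses $a-\gamma_k+\gamma_{k+1}$.

For $j=0$, $j=k$, $j=k+1$ and $j>k+1$, the quantity $|\gamma_k-\gamma_{k+1}|$ is at most $0.15$, $0.9$, $0.9$ and $3/8$, respectively. It vanishes for other $j$. It is therefore at most $0.9a_j$, and (1) holds.

*Each half-cycle reveals one direction.* Let

$$
G_\omega=\sum_j\mathbb E_\xi[\omega(j,\xi)\theta^j\phi(S_j)],
$$

which is $2Z$ times the average loss under $\omega$. Regard it as a function of free variables $p_0,\dots,p_L$.

Fix a half-cycle $h$ and a point with $x_l=0$ for all $l>h$. There $S_j=S_h$ for $j\ge h$. Put $\mu_l=\mathbb E[\xi_l\phi'(S_h)]$, which is zero for $l>h$. For $l\ge h$,

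$$
\frac{\partial G_\omega}{\partial p_l}=\sum_{j\ge l}\theta^{j-l}\,\mathbb E[\omega(j,\xi)\,\xi_l\,\phi'(S_h)].
$$

If $j>l$ and $j>i$, then $\xi_j$ is independent of $(\xi_i,\xi_l,S_h)$. Consequently

$$
\frac{\partial G_a}{\partial p_l}=A_l\mu_l,\qquad
\frac{\partial G_{\gamma_i}}{\partial p_l}=-\delta_i\theta^{i-l}\mu_l\,\mathbf 1[i\ge l]+c_i\mu_i\,\mathbf 1[l>i].
$$

For the weights of half-cycle $h$, the derivative $\partial G_\omega/\partial p_l$ is therefore as follows, with $k$ odd.

| | $l=h$ | $l>h$ |
|---|---|---|
| $h=k$ | $(A_k-\delta_k+\theta\delta_{k+1})\mu_k$ | $c_k\mu_k$ |
| $h=k+1$ | $(A_{k+1}-\delta_{k+1})\mu_{k+1}-c_k\mu_k$ | $c_{k+1}\mu_{k+1}-c_k\mu_k$ |

The entries in each row agree by the choice of $\delta$. Since $\partial/\partial x_l=\partial/\partial p_l-\partial/\partial p_{l-1}$, the gradient in $w$ lies in $\mathrm{span}(e_1,\dots,e_h)$.

We now use a resisting oracle (Nemirovski & Yudin, 1983) in dimension $QT+L+1$. At the start of half-cycle $h$, choose $e_h$ orthogonal to all earlier directions and queries. Answer as if $x_l=0$ for $l>h$, which requires only $e_1,\dots,e_h$. At the end, choose $e_L$ orthogonal to all earlier directions, all queries and $\hat w$. Every answer is correct for the resulting problem.

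*The gap.* At $\hat w$ we have $x_L=0$, so $\sum_{j<L}p_j=b$. Also,

$$
\mathbb E\,\theta^j\phi(S_j)\ge|\mathbb E\,\theta^j\xi_jS_j|=|p_j|.
$$

Thus $G_a\ge b$ at $\hat w$. At the unit vector $b\sum_je_j$, the only nonzero $p_j$ is $p_L=b$, so $G_a\le b/2+(b/8)\sum_j\theta^j\le3b/4$. Hence $F(\hat w)-F_\star\ge b/(8Z)$. ∎

## 4 A Dual Approach to Pluralism

Earlier work suggests three ways of handling uneven availability.

One is to remain pluralistic, as Ding et al. (2020) do for parallel clients. Under drift, however, there is no recurring block index to use at test time.

Another is to estimate each client's participation rate (Wang & Ji, 2024) or to keep a state for each client (Crawshaw & Liu, 2024; Ying et al., 2025). These methods rely on clients returning, and their guarantees are for smooth losses.

The closest to our work uses the available objective as a proxy for $F$, as in DANE and its successors (Shamir et al., 2014; Hendrikx et al., 2020; Woodworth et al., 2023). Overlap makes $F_t-\alpha F$ and $\beta F-F_t$ convex. For differentiable losses, $F$ is thus smooth and strongly convex *relative to* $F_t$. Exact Bregman gradient steps with one fixed $F_t$ then converge linearly (Bauschke et al., 2017; Lu et al., 2018; see Dragomir et al., 2022, for related lower bounds). That analysis telescopes the Bregman divergence of the fixed proxy. Theorem 2 shows that no such argument can survive drift.

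We track a lower bound on $F$ instead. A *cut* for $z$ is an affine function that lies below $f(\cdot,z)$ on $W$. One query at $u$ gives the cut

$$
\ell_{u,z}(w)=f(u,z)+\langle\nabla f(u,z),w-u\rangle.
$$

Suppose SGD visits $w_1,\dots,w_P$ over a whole number of cycles. Eichner et al. observed that its online regret bound holds however the data are ordered. Regret bounds also certify lower bounds (Nemirovski et al., 2010), and the natural one here is

$$
\Lambda(w)=\frac1P\sum_{j=1}^P\mathbb E_{z\sim\mathcal D_j}\,\ell_{w_j,z}(w)
=\mathbb E_{z\sim\mathcal D}\Big[\frac1P\sum_{j=1}^P\rho_j(z)\,\ell_{w_j,z}(w)\Big]. \tag{3}
$$

The expectations are over a fresh $z$, with the iterates held fixed.

This lower bound is pluralistic: it pairs each client with the iterates from the times at which that client was likely to appear. The pairing is unknown and cannot be reproduced on a later day. But a client can do at least as well by trying a few random iterates and keeping the best cut.

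**Lemma 1.** *Let $\rho_1,\dots,\rho_P\in[\alpha,\beta]$ have average 1, and let*

$$
M=1+\lceil\beta\ln(e/\alpha)\rceil.
$$

*If $j_1,\dots,j_M$ are independent and uniform on $\{1,\dots,P\}$, then for all real $y_1,\dots,y_P$,*

$$
\mathbb E\max_{i\le M}y_{j_i}\ \ge\ \frac1P\sum_j\rho_jy_j.
$$

*Proof.* The case $\alpha=1$ is immediate. Otherwise we show stochastic domination. Fix a threshold, and let $t$ be the fraction of the $y_j$ above it. Their mass under the weights $\rho_j/P$ is at most $\min\{\beta t,\,1-\alpha(1-t)\}$. The maximum exceeds the threshold with probability $1-(1-t)^M$.

The first expression is piecewise linear in $t$, with a break at $t_0=(1-\alpha)/(\beta-\alpha)$. The second is concave, and the two agree at $0$ and $1$. It suffices to compare them at $t_0$, where the claim follows from

$$
(1-t_0)^{M-1}\le e^{-(1-\alpha)\ln(e/\alpha)}\le\alpha.
$$

The last step uses $\alpha\ln(1/\alpha)\le1-\alpha$. ∎

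Lemma 1 is related to the coupling used for smoothed adversaries by Haghtalab et al. (2021). Here the lower bound on the densities makes the domination exact. Keeping separate cuts for separate samples goes back to the multicut method of Birge & Louveaux (1988).

## 5 Cut Replay

A *rule* is a randomized procedure that queries a sample $z$ and returns a cut $c$ for it. Its *mean cut* is the affine function $C=\mathbb E_{z\sim\mathcal D}[c]$, where the expectation includes the rule's randomness. Since $C\le F$ on $W$, we have $\min_WC\le F_\star$.

The method keeps a model $\hat w$, a rule, and an estimate $g$ of the slope $\nabla C$. Initially $\hat w=0$, $g=0$, and the rule returns the constant cut $f(0,z)-B$.

A *pass* is a run of consecutive whole cycles. Each *round* uses two passes of $P$ samples each, as follows.

1. **Descend.** During the first pass, start from $w_1=0$. Apply the rule to the $j$th sample $z_j$ to get a cut $c_j$, and update
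$$
w_{j+1}=\Pi\Big(w_j-\frac{B}{3\sqrt P}\big(\nabla f(w_j,z_j)-\nabla c_j+\alpha g\big)\Big). \tag{4}
$$

2. **Record.** During the second pass, query each sample at $M$ points drawn independently and uniformly from $w_1,\dots,w_P$. Store its $M$ cuts as one record.

3. **Replay.** Shuffle the $P$ records uniformly. Set $J=\lceil P/(2\sqrt\beta)\rceil$ and $v_1=0$. For $j=1,\dots,J$, let $g_j$ be the slope of the cut in the $j$th record that is largest at $v_j$, and set
$$
v_{j+1}=\Pi\big(v_j-Bg_j/\sqrt J\big).
$$

4. **Update.** Set
$$
\hat w\leftarrow(1-\alpha)\hat w+\alpha\bar w,\qquad \bar w=\frac1P\sum_{j=1}^Pw_j,\qquad g\leftarrow\frac1J\sum_{j=1}^Jg_j.
$$
The new rule forms $M$ cuts as in step 2, draws $v$ uniformly from $v_1,\dots,v_J$, and returns the cut that is largest at $v$.

Ties go to the first cut drawn. We run $R=\lfloor K/4\rfloor$ rounds. In round $k$, each pass lasts

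$$
\tau_k=\Big\lceil\frac{\alpha R}{2}\,(1-\alpha/2)^{R-k}\Big\rceil
$$

cycles, so it has $P_k=\tau_kN$ samples. Since $\sum_k\tau_k\le2R$, at most $K$ cycles are used.

**Theorem 3.** *Under (1), Cut Replay makes at most $2+\lceil\beta\ln(e/\alpha)\rceil$ queries per sample. It returns a single model $\hat w\in W$ with*

$$
\mathbb EF(\hat w)-F_\star\ \le\ B(1-\alpha)^{\lfloor K/4\rfloor}+\frac{160\,B\,\beta^{1/4}}{\sqrt{\alpha^3T}}.
$$

The update (4) has the form of variance-reduced SGD (Johnson & Zhang, 2013), but the correction serves a different purpose. Subtracting a cut makes the loss nonnegative, and biased sampling retains at least an $\alpha$ fraction of any nonnegative expectation. As a result, the lower bound (3) closes an $\alpha$ fraction of the duality gap. The replay then turns this bound into a rule that makes no reference to time, so the progress carries over to days with different distributions.

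We need the following standard consequence of the regret bound, proved in Appendix A.

**Lemma 2.** *Let $x_1=0$ and $x_{j+1}=\Pi\big(x_j-Bh_j/(G\sqrt n)\big)$ for $j\le n$. Suppose that $\|h_j\|\le G$ and that $(h_j)$ is adapted to a filtration $(\mathcal F_j)$. Let $a_j$ be $\mathcal F_{j-1}$-measurable vectors with*

$$
\mathbb E\big\|a_j-\mathbb E[h_j\mid\mathcal F_{j-1}]\big\|\le\delta.
$$

*Then, with $\varepsilon=G/\sqrt n+\delta$,*

$$
\mathbb E\Big\|\frac1n\sum_j(a_j-h_j)\Big\|\le\varepsilon,\qquad
\mathbb E\max_{w\in W}\frac1n\sum_j\langle a_j,x_j-w\rangle\le2B\varepsilon.
$$

*Proof of Theorem 3.* Define the duality gap

$$
\Gamma=F(\hat w)-\min_WC\ \ge\ F(\hat w)-F_\star.
$$

Initially $\Gamma=B$, which settles the case $R=0$. Fix a round $k$, and use primes for quantities after its update. Put $\varepsilon_k=\beta^{1/4}/\sqrt{P_k}$.

*The descent pass raises the lower bound.* Let $\mathcal D_j$ be the distribution at step $j$ of the first pass. Let $C_j$ be the mean cut of the current rule under $\mathcal D_j$. Define the affine functions

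$$
A_j=\mathbb E_{z\sim\mathcal D_j}[\ell_{w_j,z}]-C_j+\alpha C.
$$

The residual $f(w_j,z)-c(w_j)$ is nonnegative and $\rho_j\ge\alpha$. Therefore

$$
\begin{aligned}
A_j(w_j)&=\mathbb E_{z\sim\mathcal D_j}[f(w_j,z)-c(w_j)]+\alpha C(w_j)\\
&\ge\alpha\big(F(w_j)-C(w_j)\big)+\alpha C(w_j)=\alpha F(w_j).
\end{aligned}
$$

The pass consists of whole cycles, so the $C_j$ average to $C$. The $A_j$ thus average to $\Lambda-(1-\alpha)C$, with $\Lambda$ as in (3). Let

$$
\mathcal E_1=\max_{w\in W}\frac1P\sum_j\langle\nabla A_j,w_j-w\rangle.
$$

Expanding each $A_j$ around $w_j$ and using the convexity of $F$ gives

$$
\Lambda(w)\ \ge\ (1-\alpha)C(w)+\alpha F(\bar w)-\mathcal E_1\qquad\text{for all }w\in W. \tag{5}
$$

*The new rule keeps the gain.* Call a record *ideal* if it is formed as in step 2 from a fresh $z\sim\mathcal D$. Let $\hat F(w)$ be the expected value at $w$ of the largest cut in an ideal record.

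For each $z$ and $w$, apply Lemma 1 to $y_j=\ell_{w_j,z}(w)$ and the densities $\rho_j(z)$ of the first pass. Averaging over $z$ gives

$$
\hat F(w)\ge\Lambda(w)\qquad\text{for all }w. \tag{6}
$$

Let $a_j$ be the expected slope of the cut in an ideal record that is largest at $v_j$. By the definition of the new rule,

$$
C'(w)=\frac1J\sum_{j=1}^J\big[\hat F(v_j)+\langle a_j,w-v_j\rangle\big].
$$

Put $\mathcal E_2=\max_{w\in W}\frac1J\sum_j\langle a_j,v_j-w\rangle$. Applying (5) and (6) at the points $v_j\in W$ yields

$$
\min_WC'\ \ge\ (1-\alpha)\min_WC+\alpha F(\bar w)-\mathcal E_1-\mathcal E_2.
$$

Since $F(\hat w')\le(1-\alpha)F(\hat w)+\alpha F(\bar w)$, we obtain

$$
\Gamma'\le(1-\alpha)\Gamma+\mathcal E_1+\mathcal E_2. \tag{7}
$$

*The replay error.* Condition on everything before the second pass, and now let $\rho_1,\dots,\rho_P$ denote the densities of that pass. The records are conditionally independent. Let $\sigma$ be the shuffle, and let $\mathcal F_j$ reveal the first $j$ shuffled records and their original positions.

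Given $\mathcal F_{j-1}$, the next record has the ideal law except that its sample has density

$$
\bar\rho_j=1-\frac1{P-j+1}\sum_{i<j}(\rho_{\sigma(i)}-1).
$$

This is the average of the unused densities. Slopes have norm at most 1, so whatever the value of $v_j$,

$$
\big\|a_j-\mathbb E[g_j\mid\mathcal F_{j-1}]\big\|\le\mathbb E_{z\sim\mathcal D}|\bar\rho_j(z)-1|.
$$

For fixed $z$, the numbers $\rho_i(z)-1$ have mean zero and mean square at most $\beta$. Draws without replacement have nonpositive covariance, so a sum of $j-1$ of them has second moment at most $(j-1)\beta$. As $j-1\le P/(2\sqrt\beta)\le P/2$, the expected bias is at most

$$
\frac2P\sqrt{(j-1)\beta}\le\sqrt2\,\varepsilon_k.
$$

Also $1/\sqrt J\le\sqrt2\,\varepsilon_k$. Lemma 2 with $G=1$ now gives

$$
\mathbb E\|g'-\nabla C'\|\le3\varepsilon_k,\qquad \mathbb E\mathcal E_2\le6B\varepsilon_k. \tag{8}
$$

*The descent error.* The direction in (4) has norm at most 3. Given the past, its mean is $\nabla A_j+\alpha(g-\nabla C)$.

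In the first round $g=\nabla C$. In later rounds, (8) and $\tau_k\le2\tau_{k-1}$ give $\mathbb E\|g-\nabla C\|\le3\sqrt2\,\varepsilon_k$. Lemma 2 with $G=3$ then yields

$$
\mathbb E\mathcal E_1\le2B\big(3/\sqrt{P_k}+3\sqrt2\,\varepsilon_k\big)\le15B\varepsilon_k.
$$

*Summing over rounds.* By (7), the final gap satisfies

$$
\mathbb E\Gamma\le B(1-\alpha)^R+21B\sum_{k=1}^R(1-\alpha)^{R-k}\varepsilon_k.
$$

Since $R\ge K/7$, we have $P_k\ge(\alpha T/14)(1-\alpha/2)^{R-k}$. Using $1-\alpha\le(1-\alpha/2)^2$, the last term is at most

$$
21B\beta^{1/4}\sqrt{\frac{14}{\alpha T}}\ \sum_{i\ge0}(1-\alpha/2)^i\ \le\ \frac{160\,B\beta^{1/4}}{\sqrt{\alpha^3T}}.\qquad∎
$$

For $\alpha<1$, the first term in Theorem 3 is at most $B/\sqrt T$ once

$$
K\ \ge\ 4+\frac{2\ln T}{\ln\frac1{1-\alpha}}.
$$

Together with (2), this determines the number of cycles needed for the i.i.d. rate. For fixed $\alpha\in(0,1)$ and $\beta\ge2$, it is

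$$
\Theta\!\left(\frac{\log T}{\log\frac1{1-\alpha}}\right)
$$

as $T\to\infty$, with universal constants.

The upper bound on the densities is not needed for exponential convergence. Taking $\beta=N$, which is always valid, makes the second term $O(B\alpha^{-3/2}T^{-1/4})$. So the lower bound $\rho_t\ge\alpha$ is enough to reach error $\epsilon\le B/2$ in $O(\alpha^{-1}\log(B/\epsilon))$ cycles, provided the cycles contain polynomially many samples.

## 6 Summary

Overlap reduces the number of cycles needed to train a consensus model at the i.i.d. rate from $\Omega(\sqrt T)$ to $\Theta(\log T)$. This holds for every Lipschitz convex problem, even when availability is unknown and never repeats. Pluralism remains useful during training, where it supplies a lower bound, but it is no longer needed at test time.

Several questions remain open. We have not shown that the factor $\beta^{1/4}\alpha^{-3/2}$ in the statistical term is optimal. Cut Replay queries each client several times and stores individual replies, so it is not directly compatible with secure aggregation. Theorem 2 rules out deterministic methods based on average losses, but it does not decide whether one individual query per client would suffice. Finally, we assumed that every cycle is exactly representative and that availability does not react to the model being trained.

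## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Bauschke, H. H., Bolte, J., and Teboulle, M. A descent lemma beyond Lipschitz gradient continuity: first-order methods revisited and applications. *Mathematics of Operations Research*, 2017.

Birge, J. R. and Louveaux, F. V. A multicut algorithm for two-stage stochastic linear programs. *European Journal of Operational Research*, 1988.

Crawshaw, M. and Liu, M. Federated learning under periodic client participation and heterogeneous data: a new communication-efficient algorithm and analysis. *NeurIPS*, 2024.

Ding, Y., Niu, C., Yan, Y., Zheng, Z., Wu, F., Chen, G., Tang, S., and Jia, R. Distributed optimization over block-cyclic data. arXiv:2002.07454, 2020.

Dragomir, R.-A., Taylor, A. B., d'Aspremont, A., and Bolte, J. Optimal complexity and certification of Bregman first-order methods. *Mathematical Programming*, 2022.

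Eichner, H., Koren, T., McMahan, H. B., Srebro, N., and Talwar, K. Semi-cyclic stochastic gradient descent. *ICML*, 2019.

Haghtalab, N., Roughgarden, T., and Shetty, A. Smoothed analysis with adaptive adversaries. *FOCS*, 2021.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

Lu, H., Freund, R. M., and Nesterov, Y. Relatively smooth convex optimization by first-order methods, and applications. *SIAM Journal on Optimization*, 2018.

Nemirovski, A., Onn, S., and Rothblum, U. G. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.

Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

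Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

Wang, S. and Ji, M. A lightweight method for tackling unknown participation statistics in federated averaging. *ICLR*, 2024.

Woodworth, B., Mishchenko, K., and Bach, F. Two losses are better than one: faster optimization using a cheaper proxy. *ICML*, 2023.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Ying, B., Li, Z., and Yang, H. Exact and linear convergence for federated learning under arbitrary client participation is attainable. arXiv:2503.20117, 2025.

Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Deferred Proof from Section 5

*Proof of Lemma 2.* We start from the argument of Zinkevich (2003). Let $\eta=B/(G\sqrt n)$. Projection is nonexpansive, so for $w\in W$,

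$$
2\eta\langle h_j,x_j-w\rangle\le\|x_j-w\|^2-\|x_{j+1}-w\|^2+\eta^2G^2.
$$

Summing gives $\sum_j\langle h_j,x_j-w\rangle\le BG\sqrt n$ for all $w\in W$ simultaneously.

Write $a_j-h_j=m_j+b_j$, where

$$
m_j=\mathbb E[h_j\mid\mathcal F_{j-1}]-h_j,\qquad b_j=a_j-\mathbb E[h_j\mid\mathcal F_{j-1}].
$$

The $m_j$ are martingale differences with second moments at most $G^2$. Hence $\mathbb E\|\sum_jm_j\|\le G\sqrt n$. Together with $\mathbb E\|b_j\|\le\delta$, this proves the first claim.

For the second claim,

$$
\max_{w\in W}\sum_j\langle a_j,x_j-w\rangle\le BG\sqrt n+\sum_j\langle m_j,x_j\rangle+B\Big\|\sum_jm_j\Big\|+2B\sum_j\|b_j\|.
$$

Each $x_j$ is $\mathcal F_{j-1}$-measurable, so the second term has mean zero. Taking expectations and dividing by $n$ gives the bound $2B(G/\sqrt n+\delta)$. ∎
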